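# RELAXATION AND LOWER CLOSURE FOR CONTROLS THAT OSCILLATE ALONG PAIRWISE TRANSVERSAL LINEAR MAPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized limits (Young measures) of controls $(v_1(\ell_1t),\dots,v_N(\ell_Nt))$ with values in compact metric spaces are characterized, for any number of linear maps $\ell_j$ of which every two are jointly surjective. Each limit is an average of product measures over a product of nilmanifolds, and the averaging measure does not depend on $t$. Already for $N=4$ the nilmanifolds cannot always be replaced by tori. One consequence is lower closure without convexity for such controls when $t$ has an absolutely continuous distribution; this gives optimal strategies in the corresponding team problems with inf-compact cost. Another is a closed system of equations for the subsequential weak limits of solutions of semilinear hyperbolic systems. Here the space dimension is one, the speeds are constant, the nonlinearity is bounded, continuous and Lipschitz in the state, and the data form an arbitrary bounded sequence.

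**Key words.** relaxed control theory, lower closure, existence without convexity, team problems, resonance, nonlinear geometric optics, nilmanifolds

## 1. Introduction.

Balder [2] obtains lower closure in two steps. A tight sequence of controls is first replaced by a generalized limit. This limit is then exchanged for an ordinary control, by Jensen's inequality if there is convexity and by Lyapunov's theorem if there is not. The second route uses the freedom to change the control at each point $t$ separately.

That freedom is lost for *decentralized* controls
$$v(t)=(v_1(\ell_1t),\dots,v_N(\ell_Nt)),\qquad t\in\mathbb R^d,\tag{1.1}$$
where the $\ell_j:\mathbb R^d\to\mathbb R^{d_j}$ are given linear maps. The components can then resonate, as in $e^{ikx}e^{iky}=e^{ik(x+y)}$, and their individual limits do not determine the joint limit. We shall determine the possible joint limits under the *transversality* condition
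$$(\ell_i,\ell_j)\text{ maps }\mathbb R^d\text{ onto }\mathbb R^{d_i}\times\mathbb R^{d_j}\quad\text{for }i\ne j.\tag{1.2}$$
For linear forms this only says that no two are proportional. The number $N$ is unrestricted.

The question arises in two places. In a hyperbolic system the level sets of the $\ell_j$ are the characteristics. Tartar raised the problem of describing weak limits of solutions when the data oscillate; cf. [19]. Periodically and almost periodically oscillating data are treated in [12], [10]. For arbitrary bounded data the closest result is that of Joly, Métivier and Rauch [11] on three waves; see also [13]. For four waves, Christ [4] treats curved families without resonance, a hypothesis that excludes linear ones.

In a team problem $\ell_jt$ is the observation of agent $j$. The standard existence theorems use convexity of the cost [15], absolute continuity of the joint law of the observations with respect to a product measure [14], [3], or conditional independence and regular observation noise [9]; see the survey [18]. If $\sum_jd_j>d$, our observations have a singular joint law, and they are noiseless.

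Our main result, Theorem I, characterizes the generalized limits of (1.1) under (1.2). The components are conditionally independent, given certain phases which live on nilmanifolds. The essential point is that the joint law of the phases can be taken to be *the same for all $t$*. Hence the phases can be frozen, and every generalized limit is a mixture of ordinary decentralized controls. This takes the place of Lyapunov's theorem.

For absolutely continuous measures we obtain in this way lower closure without convexity (Theorem 3.1) and an existence theorem for inf-compact costs (Corollary 3.3). Existence can fail for a measure carried by two planes (Example 3.4). Theorem 4.1 answers Tartar's question for any number of constant speeds in one space dimension and for bounded continuous nonlinearities that are Lipschitz in the state. Proposition 2.3 shows that almost periodic phases would not suffice. We do not treat curved characteristics, or observations that violate (1.2). The latter restriction excludes transport in several space dimensions.

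The proof rests on two deep theorems, the inverse theorem of Green, Tao and Ziegler [8] and the equidistribution theorem of Green and Tao [6]. Both are stated in Appendix A. Lemma A.1 is Gowers's Cauchy–Schwarz argument [5]. Lemma A.2 uses a lifting as in [8, App. C], and Lemma A.5 is an energy argument as in [7]. The factorization in Lemma A.4 follows the scheme of [6], but is carried out inside the group of decentralized polynomial maps; this is what removes the dependence on $t$. It reflects the closedness of unipotent orbits [17]. A factorization adapted to integer linear forms is due to Altman [1].

We close with some conventions. We assume (1.2) throughout, with $N\ge2$ and all $d_j\ge1$. Functions and probability kernels are Borel, and $\mathbb T=\mathbb R/\mathbb Z$. Subsequences are not relabeled. Let $S$ be compact and metrizable. A sequence $s_k:\mathbb R^n\to S$ *generates* the kernel $\delta$, its *generalized limit*, if
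$$c(s_k(\cdot))\to\int_S c\,d\delta(\cdot)\quad\text{weakly* in }L_\infty(\mathbb R^n),\text{ for all }c\in C(S).$$
Every sequence has a subsequence with a generalized limit, and this convergence of kernels is metrizable. The test function $c$ may also depend continuously on the point of $\mathbb R^n$; cf. [2, App. A].

## 2. Phase systems.

A *nilmanifold* is a quotient $G/\Gamma$ of a connected, simply connected nilpotent Lie group by a discrete cocompact subgroup. A closed connected subgroup $H$ is *rational* if $H/(H\cap\Gamma)$ is compact. In that case $m_H$ denotes the $H$-invariant probability measure on $H\Gamma/\Gamma$. A *phase space* is a countable product of nilmanifolds. We write it as $G/\Gamma$ too, and understand the Lie algebra $\mathfrak g$ and the exponential map factor by factor.

A *phase system* consists of phase spaces $\Omega_j=G_j/\Gamma_j$ and linear maps $X_j:\mathbb R^{d_j}\to\mathfrak g_j$, $j=1,\dots,N$. By Lemma A.3 the sequence
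$$t\mapsto\big(\exp(kX_j\ell_jt)\,\Gamma_j\big)_{j=1}^N\tag{2.1}$$
generates a constant probability measure $\pi$ on $\Omega=\prod_j\Omega_j$, the *law* of the phase system. On any finite set of factors it equals $m_H$, where $H$ is the smallest rational subgroup containing all points $(\exp X_j\ell_jt)_j$. We write $\pi_j$ for its marginal on $\Omega_j$. If all $G_j$ are abelian, (2.1) is an almost periodic oscillation.

*Example* 2.1. Let the $\ell_j$ be the forms $x$, $y$, $x+y$ on $\mathbb R^2$. The controls $(kx,\,ky,\,(k+1)(x+y))\in\mathbb T^3$ generate the uniform distribution on the coset $\{v_3=v_1+v_2+x+y\}$, which moves with $t=(x,y)$. It is the law of $(\omega_1,\omega_2,\omega_3+\ell_3t)$, where $\omega$ is uniform on the fixed group $\{\omega_3=\omega_1+\omega_2\}$. Thus the motion can be absorbed by one component, using only the observation of that component.

The following theorem, proved in Appendix A, shows that such an absorption is always possible.

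**THEOREM I.** *Let $V_1,\dots,V_N$ be compact metrizable spaces, and suppose* (1.2).

(a) *Let $v_{j,k}:\mathbb R^{d_j}\to V_j$ be arbitrary sequences. There exist a subsequence, a phase system with law $\pi$, kernels $\nu_j$ from $\mathbb R^{d_j}\times\Omega_j$ to $V_j$, and functions $w_{j,k}:\mathbb R^{d_j}\to\Omega_j$ such that $t\mapsto(w_{j,k}(\ell_jt),v_{j,k}(\ell_jt))_j$ generates*
$$\pi(d\omega)\prod_{j=1}^N\nu_j(\ell_jt,\omega_j)(dv_j).\tag{2.2}$$
*In particular, the decentralized controls $v_k=(v_{j,k}\circ\ell_j)_j$ generate*
$$\delta(t)=\int_\Omega\nu_1(\ell_1t,\omega_1)\otimes\dots\otimes\nu_N(\ell_Nt,\omega_N)\,\pi(d\omega).\tag{2.3}$$

(b) *Conversely, every kernel of the form* (2.3) *is generated by a sequence of decentralized controls.*

*Remark* 2.2. Components whose maps $\ell_j$ have the same null space can be merged into one, with the product of their control spaces. Therefore the results of §3 hold for every finite family of nonzero linear forms. (If only one component remains, (2.3) is trivially true.)

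Noncommutative groups are really needed. The example below is built on the bracket quadratic phases familiar from [5], [8].

**PROPOSITION 2.3.** *Let $t=(s,x)\in\mathbb R^2$, $\ell_jt=x-js$ and $V_j=\mathbb T^3$ for $j=0,1,2,3$. Some generalized limit of decentralized controls has no representation* (2.3) *in which all $G_j$ are abelian.*

*Proof.* Put $(m_0,\dots,m_3)=(1,-3,3,-1)$. Then $\sum_jm_jA_jB_j=0$ for any two real arithmetic progressions $(A_j)$, $(B_j)$. Let $\delta$ be generated by a subsequence of
$$v_{j,k}(y)=\big(ky,\ \sqrt2ky,\ m_jky\lfloor\sqrt2ky\rfloor\big)\bmod1 .$$
Denote the coordinates of $V_j$ by $(a_j,b_j,z_j)$. Let $\beta_j\in[0,1)$ represent $b_j$, and put $n_j=\beta_0+j(\beta_1-\beta_0)-\beta_j$.

At the points $v_k(t)$, both $(a_j)$ and $(b_j)$ are progressions in $\mathbb T$, so the $n_j$ are integers. Moreover $\lfloor\sqrt2k\ell_jt\rfloor-n_j$ is a real progression. Hence
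$$\sum_jz_j=\sum_jm_jn_ja_j\quad\text{in }\mathbb T.\tag{2.4}$$
For a.e. $t$, Weyl's criterion shows that $(a_0,a_1,b_0,b_1)$ is uniform on $\mathbb T^4$ under $\delta(t)$. The discontinuities of the $n_j$ therefore form a null set, and all these relations hold $\delta(t)$-a.s.

Suppose that (2.3) holds with abelian groups, and fix a typical $t$. Then $\pi$ is the Haar measure of the closure of the range of (2.1) with $k=1$. Adjoin to each component an independent circle, on which $\nu_j$ is realized as the law of a function. We obtain a compact connected abelian group $H\subset\prod_jH_j$ which, by (1.2), projects onto every $H_i\times H_j$. The variables $a_j,b_j,z_j$ become functions on $H_j$. Write $D_h\phi=\phi(\cdot+h)-\phi$.

We claim that if $\phi_j:H_j\to\mathbb T$ satisfy $\sum_j\phi_j=0$ a.e. on $H$, then each $\phi_j$ is *affine*, that is, a character plus a constant. Differences along the kernels of the other three projections show that all third differences of $\phi_j$ vanish. Next suppose that $D_h\psi$ is affine for every $h$. Its character is locally constant in $h$, because distinct characters are orthogonal, and so it is trivial by connectedness. Then $e^{2\pi i\psi}$ is an eigenfunction of all translations, and $\psi$ is affine. The claim follows by descent on the order of the differences.

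Applied to the progressions, the claim shows that the $a_j$ and $b_j$ are affine. The linear part of $(a_0,a_1,b_0,b_1)$ is a surjective, hence open, homomorphism onto $\mathbb T^4$. So there are arbitrarily small $h\in H$ and real $\alpha\ne0$ with $D_hb_j=0$ and $D_ha_j=\alpha$ for all $j$. Since $\sum_jm_j(n_j+\beta_j)=0$, (2.4) gives
$$\sum_j(D_hz_j+m_j\alpha\beta_j)=0 .$$
Thus $D_hz_0+\alpha\beta_0$ is affine. For small $h$ and $\alpha$ it is close to zero in measure, and therefore constant. By iteration, $D_{nh}z_0+n\alpha\beta_0$ is constant for every $n$. As $\beta_0$ is uniform, the mean of $\exp(2\pi iD_{nh}z_0)$ tends to $0$. But $nh\to0$ along some sequence $n\to\infty$, and along it the mean tends to $1$. This is a contradiction. QED

## 3. Lower closure for integral functionals.

Let $\mu$ be a finite measure on $\mathbb R^d$, and let $S$ be a metrizable Lusin space. A *normal integrand* is a Borel function $g:\mathbb R^d\times S\to(-\infty,+\infty]$ that is lower semicontinuous in its second variable. We call it *minorized* if it is bounded below by a $\mu$-integrable function of $t$. We call it *inf-compact* if it is nonnegative and all sets $\{g(t,\cdot)\le\gamma\}$, $\gamma\in\mathbb R$, are compact. A sequence $s_k:\mathbb R^d\to S$ is *tight* if $\sup_k\int h(t,s_k(t))\,d\mu<\infty$ for some inf-compact normal integrand $h$.

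We shall use the following form of [2, Thm. I]. A tight sequence has a subsequence and a kernel $\delta_*$ such that
$$\liminf_k\int g(t,s_k(t))\,\mu(dt)\ge\iint g(t,s)\,\delta_*(t)(ds)\,\mu(dt)\tag{3.1}$$
for every minorized normal integrand $g$. Moreover, for $\mu$-a.e. $t$ the measure $\delta_*(t)$ is carried by the limit points of $\{s_k(t)\}$.

Let $Y,V_1,\dots,V_N$ be metrizable Lusin spaces and $V=\prod_jV_j$. Put
$$I_g(x,v)=\int g(t,x(t),v(t))\,\mu(dt).$$

**THEOREM 3.1.** *Suppose* (1.2)*, and let $\mu$ be absolutely continuous. Let $x_k:\mathbb R^d\to Y$ converge $\mu$-a.e. to $x_0$, and let $\{v_k\}$ be a tight sequence of decentralized controls. Then there exist a subsequence, a probability space $(\Sigma,P)$ and a jointly measurable family of decentralized controls $v^\sigma$, $\sigma\in\Sigma$, such that*
$$\liminf_kI_g(x_k,v_k)\ge\int_\Sigma I_g(x_0,v^\sigma)\,P(d\sigma)\tag{3.2}$$
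*for every minorized normal integrand $g$ on $\mathbb R^d\times(Y\times V)$. Moreover, each $v=v^\sigma$ satisfies*
$$v(t)\text{ is a limit point of }\{v_k(t)\}\quad\mu\text{-a.e.}\tag{3.3}$$

*Proof.* Embed each $V_j$ as a Borel subset of a compact metrizable space $\hat V_j$, and apply Theorem I(a) there. This gives a subsequence and a kernel $\delta$ of the form (2.3).

The sequence $(x_k,v_k)$ is tight [2, Example 2.1, Prop. 2.8]. Pass to a further subsequence for which (3.1) holds. The $Y$-marginal of $\delta_*(t)$ is the point mass at $x_0(t)$. Apply (3.1) to $\pm a(t)c(v)$, with $a$ bounded and $c$ continuous on $\prod_j\hat V_j$. Since $\mu$ has a density, it follows that the $V$-marginal of $\delta_*(t)$ is $\delta(t)$ for $\mu$-a.e. $t$.

Choose Borel functions $F_j(y,\omega_j,\theta_j)$ whose law is $\nu_j(y,\omega_j)$ when $\theta_j$ is uniform on $[0,1]$. Let $P$ be the product of $\pi$ and Lebesgue measure on $\Sigma=\Omega\times[0,1]^N$. For $\sigma=(\omega,\theta)$ define
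$$v^\sigma(t)=\big(F_j(\ell_jt,\omega_j,\theta_j)\big)_{j=1}^N .$$
For each $\sigma$ this is a decentralized control, and for each $t$ its law under $P$ is $\delta(t)$. Values of $F_j$ outside $V_j$ occur only on a $\mu\otimes P$-null set; we replace them by a fixed point of $V_j$. Fubini's theorem turns (3.1) into (3.2). It also gives (3.3) for almost every $\sigma$, and we discard the other $\sigma$. QED

**COROLLARY 3.2.** *In the situation of Theorem* 3.1*, let $g_1,\dots,g_m$ be minorized normal integrands. There exist decentralized controls $v^1,\dots,v^m$ satisfying* (3.3)*, and weights $\lambda_p\ge0$ with sum $1$, such that along the subsequence*
$$\liminf_kI_{g_i}(x_k,v_k)\ge\sum_{p=1}^m\lambda_pI_{g_i}(x_0,v^p),\qquad i=1,\dots,m.$$
*In particular, for one integrand a single decentralized control suffices.*

*Proof.* We may omit the integrands for which the left side is infinite. By (3.2) the vector $(I_{g_i}(x_0,v^\sigma))_i$ is then integrable. Its mean lies in the convex hull of its finite values, hence in a simplex spanned by at most $m+1$ of them. If the simplex has $m+1$ vertices, move from the mean in the direction $(-1,\dots,-1)$ until a facet is reached. QED

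**COROLLARY 3.3** (existence without convexity). *Suppose* (1.2)*. Let $\mu$ be absolutely continuous, and let $g$ be an inf-compact normal integrand on $\mathbb R^d\times V$. Then*
$$\int g\big(t,v_1(\ell_1t),\dots,v_N(\ell_Nt)\big)\,\mu(dt)$$
*attains its infimum over all Borel functions $v_j:\mathbb R^{d_j}\to V_j$.*

*Proof.* If the infimum is finite, a minimizing sequence with finite costs is tight. Apply Corollary 3.2 with $m=1$. QED

*Example* 3.4. Let $x,y$ be independent standard normal variables, and let each $V_j$ be the unit circle in $\mathbb C$. The measurable solutions of $v_3(x+y)=v_1(x)v_2(y)$ a.e. are
$$v_j(y)=a_je^{i\lambda y},\qquad\lambda\in\mathbb R,\quad a_3=a_1a_2 .$$

(i) For these solutions $|Ev_1(x)|=e^{-\lambda^2/2}$, which tends to zero but never vanishes. Take as integrands $\pm\operatorname{Re}v_1$, $\pm\operatorname{Im}v_1$ and $|v_3-v_1v_2|$. We see that for several integrands Corollary 3.2 does not hold with a single control.

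(ii) Let $\varepsilon=\pm1$ be an independent fair sign. Let $\mu$ be the law of $t=(x,y,y+\varepsilon x)$, and let the $\ell_j$ be the coordinates of $\mathbb R^3$. The sign is a.s. a function of $t$. Put $g=1+\operatorname{Re}v_1^2$ if $v_3=v_1^\varepsilon v_2$, and $g=+\infty$ otherwise. The controls of finite cost are the above ones with $a_1^2=1$, and their cost is $1+e^{-2\lambda^2}$. The infimum is not attained.

In (ii) every two observations have a joint density, and Corollary 3.3 applies on each of the two planes that carry $\mu$. So existence is not a local property. It depends on the use of one measure $\pi$ for all $t$.

## 4. Weak limits and lower closure for hyperbolic systems.

Let $t=(s,x)$ range over $T=[0,1]\times\mathbb R$. Let $c_1,\dots,c_N$ be distinct real numbers and $\ell_jt=x-c_js$, so that (1.2) holds. The state is $u=(u_1,\dots,u_N)\in\mathbb R^r$, with $u_j\in\mathbb R^{r_j}$.

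Let $\mathcal F$ be the set of bounded continuous functions $f:T\times\mathbb R^r\to\mathbb R^r$ that are Lipschitz in $u$, uniformly in $t$. We consider
$$(\partial_s+c_j\partial_x)u_j=f_j(t,u),\qquad u_j(0,\cdot)=a_{j,k},\tag{4.1}$$
where the $a_{j,k}$ take values in fixed closed balls $A_j$. Equations are understood in integrated form along the characteristics. Picard iteration gives a unique bounded solution $u_k^f$.

Suppose that a phase system and kernels $\nu_j$ from $\mathbb R\times\Omega_j$ to $A_j$ are given. Put $\zeta_j=(\omega_j,\alpha_j)\in\Omega_j\times A_j$, and let $\Delta_t$ be the law (2.2) of $\zeta=(\zeta_j)_j$. Conditional expectation given $\zeta_j$ is the operator
$$(E_{j,t}\Phi)(\zeta_j)=\int\Phi(\zeta)\prod_{i\ne j}\nu_i(\ell_it,\omega_i)(d\alpha_i)\ \pi(d\omega\mid\omega_j).\tag{4.2}$$
The *profile system* for $U(t,\zeta)=(U_j(t,\zeta_j))_j$ is
$$(\partial_s+c_j\partial_x)U_j=E_{j,t}\,f_j(t,U),\qquad U_j(0,x,\zeta_j)=\alpha_j.\tag{4.3}$$
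Picard iteration again gives a bounded Borel solution $U^f$. By Gronwall's inequality, any bounded solution in the almost everywhere sense agrees with $U^f$ almost everywhere for $dt\,\Delta_t(d\zeta)$.

**THEOREM 4.1.** *For arbitrary data $a_{j,k}:\mathbb R\to A_j$ there exist a subsequence, a phase system, kernels $\nu_j$ and functions $w_{j,k}:\mathbb R\to\Omega_j$ with the following property. For every $f\in\mathcal F$, the sequence*
$$t\mapsto\Big(\big(w_{j,k}(\ell_jt),a_{j,k}(\ell_jt)\big)_j,\ u_k^f(t)\Big)$$
*generates on $T$ the law of $(\zeta,U^f(t,\zeta))$ under $\Delta_t$. In particular, for every continuous function $\Psi$,*
$$\Psi(u_k^f)\to\int\Psi(U^f(t,\zeta))\,\Delta_t(d\zeta)\quad\text{weakly* in }L_\infty(T).$$

Note that the subsequence, the phases and the kernels do not depend on $f$.

*Proof.* For each integer $L$, consider the $f\in\mathcal F$ whose bound and Lipschitz constant are at most $L$. Choose among them a countable set that is dense for locally uniform convergence. Let $\mathcal F_0$ be the union of these sets.

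Let $v_{j,k}(y)$ consist of $a_{j,k}(y)$ and of all the paths $s\mapsto u^f_{j,k}(s,y+c_js)$, $f\in\mathcal F_0$. By the Arzelà–Ascoli theorem, $v_{j,k}$ takes values in a compact metrizable space $V_j$. Theorem I(a) gives a subsequence, a phase system, functions $w_{j,k}$ and kernels $\hat\nu_j$ to $V_j$. Let $\nu_j$ be the marginal of $\hat\nu_j$ on $A_j$.

Fix $f\in\mathcal F_0$, and let $\gamma_j$ be the corresponding path coordinate of $V_j$. Multiply the integrated form of (4.1) by $\psi(y)\,b(w_{j,k}(y),v_{j,k}(y))$, where $\psi\in C_c(\mathbb R)$ and $b\in C(\Omega_j\times V_j)$, and integrate over $y$. The state $u_k^f(t)$ is a continuous function of $s$ and $v_k(t)$, so we may pass to the limit by (2.2). As $\psi$ and $b$ are arbitrary, we obtain for each $s$, almost surely,
$$\gamma_j(s)=\alpha_j+\int_0^s\hat E_{j,t'}\,f_j\big(t',\gamma_1(s'),\dots,\gamma_N(s')\big)\,ds',\qquad t'=(s',y+c_js').$$
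Here $\hat E$ is the operator (4.2) formed with the $\hat\nu_i$. Thus the coordinates $\gamma_j(s)$ solve the profile system for the kernels $\hat\nu_j$.

On functions of $(\omega,\alpha)$ the operators $\hat E$ and $E$ coincide, so $U^f$ solves that system too. By uniqueness, $\gamma_j(s)=U_j^f(t,\omega_j,\alpha_j)$ almost everywhere. This is the assertion for $f\in\mathcal F_0$.

A general $f$ is a locally uniform limit of functions $f^n\in\mathcal F_0$ with a common $L$. Gronwall's inequality on domains of dependence gives $u_k^{f^n}\to u_k^f$ and $U^{f^n}\to U^f$, locally uniformly in $t$ and uniformly in $k$ and $\zeta$. The assertion passes to the limit. QED

When the waves are coupled only through the cost, the phases can be removed altogether. Let $Q_j:T\times\mathbb R^{r_j}\rightrightarrows\mathbb R^{r_j}$ be orientor fields with convex values in a fixed ball. Suppose that each $Q_j(t,\cdot)$ has a closed graph. Call $u$ a *trajectory* if, for every $j$ and almost every line $\ell_jt=y$, the function $u_j$ is absolutely continuous on that line and satisfies there
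$$(\partial_s+c_j\partial_x)u_j\in Q_j(t,u_j)\quad\text{a.e.}\tag{4.4}$$

**THEOREM 4.2.** *Let $u_k$ be trajectories with uniformly bounded initial values. Let $g$ be a normal integrand on $T\times\mathbb R^r$, bounded below by a Lebesgue integrable function of $t$. Then there exists a trajectory $u_*$ with*
$$\int_Tg(t,u_*)\,dt\le\liminf_k\int_Tg(t,u_k)\,dt,$$
*such that $u_{j,*}(0,y)$ is a limit point of $\{u_{j,k}(0,y)\}$ for every $j$ and a.e. $y$.*

The states need not converge strongly, and $g$ need not be convex in any of them.

*Proof.* Pass to a subsequence that realizes the lower limit. Let $v_{j,k}(y)$ be the path of $u_{j,k}$ on the line $\ell_jt=y$. After a change on a null set of $y$, these paths lie in a compact set $V_j$ of Lipschitz functions.

Let $\mu$ be a finite measure on $T$ with a positive density $p$. Apply Corollary 3.2 to the single integrand $g(t,\gamma_1(s),\dots,\gamma_N(s))/p(t)$, $\gamma_j\in V_j$. This gives paths $v_{j,*}(y)$, and hence a function $u_*$ with the required inequality.

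By (3.3), for a.e. $y$ the path $v_{j,*}(y)$ is a uniform limit of solutions of (4.4) on the same line. It is therefore a solution, by the closure theorem for orientor fields with convex values and closed graph; cf. [2, Thm. 4.3]. The statement about the initial values also follows from (3.3). QED

## Appendix A.

Here we prove Theorem I. Standard facts on lattices and rational subgroups are taken from [16, Ch. II]. For a nilpotent Lie algebra we put $\mathfrak g^{(0)}=\mathfrak g^{(1)}=\mathfrak g$ and $\mathfrak g^{(i+1)}=[\mathfrak g,\mathfrak g^{(i)}]$. A *polynomial map* from $\mathbb R^n$ to $G$ is a map
$$y\mapsto\exp\sum_\alpha y^\alpha Y_\alpha,\qquad Y_\alpha\in\mathfrak g^{(|\alpha|)}.$$
The exponents form a finite-dimensional nilpotent Lie algebra. So the polynomial maps form a simply connected nilpotent Lie group under pointwise multiplication. The class is preserved by affine substitutions in $y$.

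The Gowers norm of a bounded function with bounded support in $\mathbb R^n$ is given by
$$\|f\|_{U^N}^{2^N}=\int\prod_{\epsilon\in\{0,1\}^N}\mathcal C^{|\epsilon|}f(y+\epsilon_1h_1+\dots+\epsilon_Nh_N)\,dy\,dh_1\cdots dh_N,$$
where $\mathcal C$ is complex conjugation.

**LEMMA A.1.** *Let $a\in C_c^\infty(\mathbb R^d)$ and let $B\subset\mathbb R^{d_i}$ be a cube. There is a constant $C$ such that*
$$\Big|\int a(t)\prod_jf_j(\ell_jt)\,dt\Big|\le C\|f_i\|_{U^N}$$
*whenever $f_i$ is bounded and vanishes outside $B$, and $|f_j|\le1$ for $j\ne i$.*

*Proof.* Let $i=1$. By (1.2) there are linear right inverses $R_1,\dots,R_N$ of $\ell_1$ with $\ell_jR_j=0$ for $j\ge2$. Replace $t$ by $t+\sum_jR_jh_j$ and average over $h_j\in[0,1]^{d_1}$. Only a bounded set of $t$ contributes. Write $a$ as a Fourier integral. It then suffices to estimate, for $t$ in this set, integrals
$$\int f_1(\ell_1t+h_1+\dots+h_N)\prod_jb_j(h)\,dh,$$
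where $|b_j|\le1$ and $b_j$ does not depend on $h_j$. The exponentials and the indicators of the unit cubes each depend on one variable, and have been absorbed into the $b_j$.

Extend $f_1$ periodically, with a period so large that the integral is unchanged, and let the $h_j$ range over the corresponding torus. One application of the Cauchy–Schwarz inequality for each $j$ removes $b_j$ and duplicates $h_j$. The resulting bound is a constant times the Gowers norm of $f_1$ on the torus. For a large period this is a constant times $\|f_1\|_{U^N}$. QED

A *nilwave* on $\mathbb R^n$ is a sequence $z_k(y)=\exp(Z_ky)\Gamma$ in a fixed phase space, where the $Z_k:\mathbb R^n\to\mathfrak g$ are arbitrary linear maps. It is *finite* if the phase space is a nilmanifold. We use the following result.

*Inverse theorem* [8, Thm. 1.3]. For $N\ge2$ and $\eta>0$ there exist constants $c,C>0$ and finitely many nilmanifolds, with fixed metrics, having the following property. Let $\phi:\mathbb Z\to\mathbb C$ be bounded by $1$ and supported in an interval of $M$ integers. Suppose that
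$$\sum_{m\in\mathbb Z,\ h\in\mathbb Z^N}\ \prod_\epsilon\mathcal C^{|\epsilon|}\phi(m+\epsilon\cdot h)\ge\eta M^{N+1}.$$
Then, for one of these nilmanifolds $G/\Gamma$, there are $g,x\in G$ and a $C$-Lipschitz function $F$ with $|F|\le1$ such that $|\sum_m\phi(m)F(g^mx\Gamma)|\ge cM$.

**LEMMA A.2.** *For every cube $B\subset\mathbb R^n$ and $\eta>0$ there is $c>0$ with the following property. Let $|f_k|\le1$, $f_k=0$ outside $B$, and $\|f_k\|_{U^N}\ge\eta$. Then there exist a finite nilwave $z_k$ and a continuous function $\Phi$ with $|\Phi|\le1$ such that, along a subsequence,*
$$\Big|\int f_k(y)\,\Phi(z_k(y))\,dy\Big|\ge c .$$

*Proof.* We may take $B=[0,1]^n$. After an approximation in $L_1$ and a halving of $\eta$, we may also take each $f_k$ continuous. Put $\phi_k(m)=f_k(m/M_k)$ for $m\in\{0,\dots,M_k-1\}^n$. Choose $M_k$ so large that $f_k$ varies by less than $1/k$ on each grid cube, and that the Riemann sum for $\|f_k\|_{U^N}^{2^N}$ is at least half the integral.

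The map $\iota(m)=\sum_{p=1}^nm_p(2M_k)^{p-1}$ is injective on the grid. It preserves and reflects the relations $m+m'=m''+m'''$, hence all parallelepipeds. So the inverse theorem applies to the transported function. Along a subsequence the nilmanifold $G/\Gamma$ is fixed, and
$$\Big|M_k^{-n}\sum_m\phi_k(m)F_k(p_k(m)\Gamma)\Big|\ge c',\tag{a.1}$$
where $c'$ depends only on $\eta,n,N$. Here $p_k(y)=\exp(\iota(y)\log g_k)\,x_k$ belongs to the group $\mathcal P$ of polynomial maps from $\mathbb R^n$ to $G$. We may assume that the $F_k$ converge uniformly.

The subgroup $\Lambda=\{p\in\mathcal P:p(\mathbb Z^n)\subset\Gamma\}$ is discrete. It contains the maps $y\mapsto\exp(y^\alpha\log\gamma)$ with $\gamma\in\Gamma\cap\exp\mathfrak g^{(|\alpha|)}$. Their logarithms span the Lie algebra of $\mathcal P$, so $\Lambda$ is cocompact. Multiplying $p_k$ on the right by an element of $\Lambda$ does not affect (a.1). Hence we may assume that the $p_k$ converge.

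Form $\tilde G=\mathcal P\rtimes\mathbb R^n$, where the element $\tau_y$, $y\in\mathbb R^n$, acts by $\tau_yp\tau_y^{-1}=p(\cdot+y)$. This action is unipotent, so $\tilde G$ is nilpotent. It has the lattice $\tilde\Gamma=\Lambda\rtimes\mathbb Z^n$. Each point of $\tilde G/\tilde\Gamma$ is $\tau_yp\tilde\Gamma$, with a unique $y\in[0,1)^n$ and with $p$ unique modulo $\Lambda$.

Choose $\rho\in C_c((0,1)^n)$ with $0\le\rho\le1$ and $\int\rho\ge\frac12$. Define continuous functions by
$$\Psi_k(\tau_yp\tilde\Gamma)=\rho(y)F_k(p(0)\Gamma),\qquad y\in[0,1)^n .$$
For arbitrary $y\in\mathbb R^n$ we then have
$$\Psi_k(\tau_yp_k\tilde\Gamma)=\rho(y-\lfloor y\rfloor)\,F_k(p_k(\lfloor y\rfloor)\Gamma).$$
By (a.1), $|\int f_k(y)\Psi_k(\tau_{M_ky}p_k\tilde\Gamma)\,dy|\ge c'/2-1/k$. Now $z_k(y)=p_k^{-1}\tau_{M_ky}p_k\tilde\Gamma$ is a finite nilwave, and the functions $\Psi_k(p_k\,\cdot)$ converge uniformly. Take $\Phi$ to be their limit. QED

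A *horizontal character* of a rational subgroup $H$ is a nonzero continuous homomorphism $\chi:H\to\mathbb R$ with $\chi(H\cap\Gamma)\subset\mathbb Z$. There are countably many of these, and the kernel of each is a rational subgroup of lower dimension. We use the following consequence of [6, Thm. 2.9], applied with the rational filtration $H\cap\exp\mathfrak g^{(i)}$.

*Equidistribution theorem.* Let $H$ be a rational subgroup for a nilmanifold $G/\Gamma$, let $F\in C(G/\Gamma)$, and let $\varepsilon>0$. There exist a constant $C$ and finitely many horizontal characters of $H$ with the following property. Let $p:\mathbb R\to G$ be a polynomial map with values in $H$, and suppose that
$$\Big|\frac1M\sum_{m=1}^MF(p(m)\Gamma)-\int F\,dm_H\Big|>\varepsilon .$$
Then one of these characters satisfies $\operatorname{dist}(\chi(p(1))-\chi(p(0)),\mathbb Z)\le C/M$.

Below, $\|\cdot\|$ is any norm on the real polynomials of the relevant bounded degree.

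**LEMMA A.3.** *Let $h_k:\mathbb R^d\to G$ be polynomial maps with values in a rational subgroup $H$, and let $h_k(0)=1$. Suppose that $\|\chi\circ h_k\|\to\infty$ for every horizontal character $\chi$ of $H$. Then $h_k(t)\Gamma$ generates the constant $m_H$.*

*Proof.* It suffices to prove this along some subsequence of any given subsequence. So we may assume that, for every $\chi$, the polynomials $\chi\circ h_k/\|\chi\circ h_k\|$ converge to a polynomial $P_\chi$. It is nonconstant, since it has norm one and vanishes at $0$. Choose a direction $\xi$ for which no $\partial_\xi P_\chi$ vanishes identically. Then, for a.e. $t$,
$$|\partial_\xi(\chi\circ h_k)(t)|\to\infty\quad\text{for all }\chi.\tag{a.2}$$

Fix such a $t$, a number $b>0$ and $F\in C(G/\Gamma)$. Suppose that for some $k$ the mean of $F(h_k(t+s\xi)\Gamma)$ over $0\le s\le b$ differs from $\int F\,dm_H$ by more than $\varepsilon$. Apply the equidistribution theorem to $p(m)=h_k(t+mb\xi/M)$ and let $M\to\infty$. One of its finitely many characters satisfies $b|\partial_\xi(\chi\circ h_k)(t)|\le C$. By (a.2) this happens for only finitely many $k$.

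Thus these means converge to $\int F\,dm_H$. Every weak* limit of $F(h_k(\cdot)\Gamma)$ therefore has this mean on almost every segment $[t,t+b\xi]$. Let $b\to0$. QED

The next lemma is the source of the constancy of $\pi$.

**LEMMA A.4.** *Let $z_{j,k}$ be nilwaves on $\mathbb R^{d_j}$ with values in phase spaces $\Omega_j=G_j/\Gamma_j$. There exist a subsequence, continuous maps $e_j:\mathbb R^{d_j}\to G_j$, and a phase system on the spaces $\Omega_j$, with law $\pi$, such that*
$$t\mapsto\big(e_j(\ell_jt)^{-1}z_{j,k}(\ell_jt)\big)_j$$
*generates the constant $\pi$.*

*Proof. Step* 1: *finite nilwaves.* Put $G=\prod_jG_j$ and $\Gamma=\prod_j\Gamma_j$. Let $\mathcal Q$ be the group of all maps $t\mapsto(p_j(\ell_jt))_j$, where $p_j:\mathbb R^{d_j}\to G_j$ is polynomial and $p_j(0)=1$. For a rational subgroup $H$, let $\mathcal Q_H$ consist of the elements of $\mathcal Q$ with values in $H$. It is the exponential of a subalgebra, so it is a closed connected subgroup. We have $(z_{j,k}(\ell_jt))_j=q_k(t)\Gamma$ with $q_k\in\mathcal Q$.

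Choose a rational subgroup $H$ of least dimension such that, along a subsequence,
$$q_k=e_kh_k,\qquad\{e_k\}\text{ bounded in }\mathcal Q,\quad h_k\in\mathcal Q_H .$$
Such subgroups exist, since $G$ is one. We claim that $\|\chi\circ h_k\|\to\infty$ for every horizontal character $\chi$ of $H$.

Otherwise $\chi\circ h_k$ is bounded along a subsequence. The homomorphism $h\mapsto\chi\circ h$ on $\mathcal Q_H$ is linear in exponential coordinates, so it has a linear right inverse on its range. Hence there is a bounded sequence $e_k'\in\mathcal Q_H$ with $\chi\circ e_k'=\chi\circ h_k$. Then $q_k=(e_ke_k')(e_k'^{-1}h_k)$, and the second factor lies in $\mathcal Q_{\ker\chi}$. This contradicts the choice of $H$.

We may assume that $e_k\to e\in\mathcal Q$. By Lemma A.3,
$$q_k(t)\Gamma\text{ generates the translate }e(t)m_H.\tag{a.3}$$

Let $L_H$ be the space of linear maps $X(t)=(X_j\ell_jt)_j$ with values in the Lie algebra of $H$. We also claim that
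$$\text{for every horizontal character }\chi\text{ there is }X\in L_H\text{ with }\chi(\exp X(t))\not\equiv0.\tag{a.4}$$
Indeed, $\chi\circ h_k$ is nonconstant for large $k$, so its derivative is nonzero at some point $t_0$. The derivative of $\log h_k$ at $t_0$ belongs to $L_H$ and has the required property.

*Step* 2: *the general case.* Let $G^n/\Gamma^n$ be the product of the first $n$ factors of all the $\Omega_j$. Step 1 and a diagonal argument give one subsequence, rational subgroups $H^n$ and elements $e^n\in\mathcal Q^n$ for which (a.3) and (a.4) hold at every level $n$. Write pr for the projections between levels.

Generalized limits are unique, so pr maps $e^{n+1}(t)m_{H^{n+1}}$ to $e^n(t)m_{H^n}$ for a.e. $t$. By continuity this holds for all $t$. Comparing supports at $t=0$ gives $(\operatorname{pr}H^{n+1})\Gamma^n=H^n\Gamma^n$. Since $\Gamma^n$ is countable and both groups are connected, $\operatorname{pr}H^{n+1}=H^n$.

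Likewise, the continuous map $e^n(t)^{-1}\operatorname{pr}e^{n+1}(t)$ takes values in $H^n\Gamma^n$ and equals $1$ at $t=0$. Hence it takes values in $H^n$. It follows that the cosets $E^n=e^n\mathcal Q^n_{H^n}$ form an inverse system.

For fixed $n$, the images of $E^m$ in $E^n$ form a decreasing sequence of cosets of connected subgroups. Their dimensions stabilize, and so the images stabilize. The stable images are nonempty and project onto one another. Thus the inverse limit contains an element $e(t)=(e_j(\ell_jt))_j$. By (a.3), the sequence in the statement generates the constant measure $\pi$ whose projections are the $m_{H^n}$.

It remains to show that $\pi$ is the law of a phase system. The inverse limit $L$ of the finite-dimensional spaces $L_{H^n}$ is a Fréchet space. By the same stabilization, its image in $L_{H^n}$ equals that of $L_{H^m}$ for large $m$. If $\chi$ is a horizontal character of $H^n$, then $\chi\circ\operatorname{pr}$ is one of $H^m$. So by (a.4) the $X\in L$ with $\chi(\operatorname{pr}\exp X(t))\equiv0$ form a proper closed subspace.

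Baire's theorem gives an $X\in L$ outside all these countably many subspaces. By Lemma A.3, $\exp(kX(t))\Gamma$ generates $m_{H^n}$ at each level, and hence generates $\pi$. QED

If a sequence on $\mathbb R^n$ generates $\delta$, we regard $y$ and the coordinates of the target space as random variables with law $\gamma(dy)\delta(y)$, where $\gamma$ is the standard Gaussian measure.

**LEMMA A.5.** *Let $V$ be compact metrizable and $v_k:\mathbb R^n\to V$. There exist a subsequence and a nilwave $z_k$ such that $(z_k,v_k)$ has a generalized limit and the following holds. Whenever $z_k'$ is a finite nilwave and $(z_k,z_k',v_k)$ has a generalized limit along a further subsequence, $v$ and $z'$ are conditionally independent given $(y,z)$.*

*Proof.* Let $\{c_i\}$ be dense in the unit ball of the real space $C(V)$. If $(z_k,v_k)$ has a generalized limit, define the energy
$$\mathcal E(z)=\sum_{i\ge1}2^{-i}\,E\big[E(c_i(v)\mid y,z)^2\big]\le1 .$$
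It is unchanged by passage to a subsequence. Also $\mathcal E(z,z')\ge\mathcal E(z)$, and equality holds exactly when $v$ and $z'$ are conditionally independent given $(y,z)$.

Start with the trivial nilwave. At each stage, consider all further subsequences and all finite nilwaves for which the joint limit exists. Choose a pair that increases the energy by at least half the supremum of the possible increases, and adjoin its nilwave. Since the energy is bounded, these suprema tend to zero.

Let $z$ be the product of the chosen nilwaves, along the diagonal subsequence, and let $z^m$ consist of its first $m$ factors. Any $z'$ as in the statement was a competitor at every stage. Hence $\mathcal E(z^m,z')-\mathcal E(z^m)\to0$. By martingale convergence, $\mathcal E(z,z')=\mathcal E(z)$. QED

*Proof of Theorem* I(a). Apply Lemma A.5 to $v_{j,k}$ for $j=1,\dots,N$ in turn. Then apply Lemma A.4 to the resulting nilwaves $z_{j,k}$, and put
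$$w_{j,k}(y)=e_j(y)^{-1}z_{j,k}(y).$$
The sequence $(w_{j,k}\circ\ell_j)_j$ generates $\pi$, and so $w_{j,k}$ generates $\pi_j$. Disintegrate the generalized limit of $(w_{j,k},v_{j,k})$ as $\pi_j(d\omega_j)\,\nu_j(y,\omega_j)(dv_j)$.

Take $a\in C_c^\infty(\mathbb R^d)$. Take real functions $b_j\in C(\Omega_j)$ and $c_j\in C(V_j)$, bounded by $1$, and put $\bar c_j(y,\omega_j)=\int c_j\,d\nu_j(y,\omega_j)$. By density it suffices to prove
$$\int a\prod_j\big[b_j(w_{j,k})\,c_j(v_{j,k})\big]\circ\ell_j\,dt\ \to\ \int a(t)\int\prod_jb_j(\omega_j)\,\bar c_j(\ell_jt,\omega_j)\,\pi(d\omega)\,dt.\tag{a.5}$$

Let $B_j$ be a cube containing $\ell_j(\operatorname{supp}a)$. Given $\varepsilon>0$, choose a continuous function $\tilde c_j$, bounded by $1$, within $\varepsilon$ of $\bar c_j$ in $L_1(B_j\times\Omega_j,\,dy\otimes\pi_j)$. Put
$$f_{j,k}(y)=\tfrac12\,1_{B_j}(y)\,b_j(w_{j,k}(y))\big[c_j(v_{j,k}(y))-\tilde c_j(y,w_{j,k}(y))\big].$$

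Let $z_k'$ be a finite nilwave and let $\Phi$ be continuous with $|\Phi|\le1$. The pairs $(y,w_j)$ and $(y,z_j)$ determine each other. So by Lemma A.5, $c_j(v_j)$ may be replaced by $\bar c_j(y,w_j)$ in every subsequential limit of $\int f_{j,k}\Phi(z_k')\,dy$. Each such limit therefore has modulus at most $\varepsilon$.

The constant $c$ in Lemma A.2 does not depend on the sequence. Hence $\limsup_k\|f_{j,k}\|_{U^N}$ tends to zero with $\varepsilon$.

By Lemma A.1 we may now replace the factors $c_j(v_{j,k})$ in (a.5) by $\tilde c_j(\cdot,w_{j,k})$, one at a time. The upper limit of the error tends to zero with $\varepsilon$. After these replacements the left side converges to the right side with $\tilde c_j$ in place of $\bar c_j$. That expression differs from the right side by $O(\varepsilon)$. This proves (a.5). QED

*Proof of Theorem* I(b). The set $\mathcal D$ of generalized limits of decentralized controls is closed, by metrizability.

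First let $\rho_j$ be continuous kernels from $\mathbb R^{d_j}$ to $V_j$. Divide $\mathbb R^{d_j}$ into cubes of side $1/k$. On each cube give $v_{j,k}$ a constant random value, with the law $\rho_j$ of the center, independently for all cubes and all $j$. For $a\in C_c(\mathbb R^d)$ and $c\in C(\prod_jV_j)$, the mean of $\int a\,c(v_k)\,dt$ converges to the value prescribed by $\bigotimes_j\rho_j(\ell_jt)$. Its variance tends to zero, because for a.e. pair $(t,t')$ the values $v_k(t)$ and $v_k(t')$ are independent when $k$ is large. Using countably many test functions, we find a realization and a subsequence that generate $\bigotimes_j\rho_j(\ell_jt)$. So this kernel belongs to $\mathcal D$.

If the $\nu_j$ are continuous, take $\rho_j(y)=\nu_j(y,\exp(kX_jy)\Gamma_j)$ and let $k\to\infty$. Since (2.1) generates $\pi$, the kernel (2.3) belongs to $\mathcal D$. Finally, an arbitrary $\nu_j$ is the limit of continuous kernels almost everywhere for $dy\otimes\pi_j$. Dominated convergence completes the proof. QED
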